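# Complexity of risk-averse scenario decomposition and of the partial bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the rate of convergence of the partial bundle method of Collado, Papp and Ruszczyński. For a risk-averse multistage problem with a finite tree and bounded scenario sets, their decomposition method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-3}\log(1/\varepsilon))$ iterations. If a bound on the distance from the centers to the optimal multipliers is known, a suitable regularization coefficient gives $O(\varepsilon^{-2}\log(1/\varepsilon))$. The constants involve bounds on the decisions, costs, densities and multipliers, but not otherwise the size of the tree. For sums of convex functions with $n\ge2$ unregularized variables in each term, the worst-case complexity with a fixed coefficient is of exact order $\varepsilon^{-(n+2)}$, when the number of regularized variables is unrestricted. For a single term, fixed $n$, and master solutions that are unique or selected by a convex criterion, it drops to $\varepsilon^{-3-o(1)}$.

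**Keywords** dynamic measures of risk · decomposition · bundle methods · iteration complexity

## 1 Introduction

Dynamic coherent measures of risk [16] destroy the additive structure on which scenario decomposition relies. Collado, Papp and Ruszczyński [2] restored it by duality. Their dual problem has two groups of variables: the multipliers of the nonanticipativity constraints, and one scalar density per scenario. They solve it by the *partial bundle method*, which regularizes only the multipliers. Their convergence result [2, Thm. 3] states that the lower limit of the objective values at the trial points is the optimal value. It gives no rate, and it is proved for a single cutting plane model, whereas the decomposition method keeps one model per scenario.

Rates are well understood when all variables are regularized. Kiwiel [8] obtained the bound $O(\varepsilon^{-3})$. Díaz and Grimmer [3] showed that a coefficient proportional to $\varepsilon$ gives $O(\varepsilon^{-2})$, and Liao and Zheng [11] extended these bounds to composite problems; see also [5,10]. The estimates of null steps in these papers use strong convexity of the master problem in all variables. Without it, a cutting plane method may need a number of steps exponential in the dimension [13, Sec. 3.3.2], and covering arguments, such as those in [9], put that dimension in the exponent of $1/\varepsilon$. In scenario decomposition, the unregularized dimension is the number of scenarios. Low-dimensional blocks are exploited in [4,7], but by different algorithms, based on centers of gravity. We know of no previous rate for the partial bundle method.

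Our main result, Theorem 1, shows that the exponent depends only on the number $n$ of unregularized variables *in one block*. The number of blocks, their coupling, and the number of regularized variables do not affect it. For finite convex functions, under the boundedness and solvability assumptions of [2], the method needs $O(\varepsilon^{-3}\log(1/\varepsilon))$ iterations if $n=1$, and $O(\varepsilon^{-(n+2)})$ if $n\ge2$. Scenario decomposition has $n=1$, so it attains the known rates of the fully regularized method up to one logarithm.

For $n\ge2$ the bound is exact over this class of problems. It is attained with one block if ties in the master problem are broken badly, and with many blocks even if there are no ties. With one block and no ties, the exponent falls to $3+o(1)$ for every fixed $n$. We do not know whether the logarithm for $n=1$ is necessary.

The new element is the estimate of null steps; descent steps are counted as in [3,8]. Lemma 2 uses Dudley's device of adding a unit normal to a point [6]. Grouping cuts by the size of their slopes resembles Radzik's analysis of Newton's method [14]. The lower bound combines the maximum function of Nemirovski and Yudin [12] with the selection of points on a sphere in [13, Sec. 3.3.2]. The appendix uses bases of maximal determinant, known as barycentric spanners [1].

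Section 2 recalls the risk-averse problem and its dual, and section 3 describes the method. In section 4 we prove the rate, which is applied to scenario decomposition in section 5. Section 6 contains the lower bounds. The case of one block with ordered master solutions is treated in the appendix.

## 2 A Multistage Risk-Averse Problem and Its Dual

Let $\Omega$ be the set of scenarios of a finite tree, with probabilities $p_s>0$. For collections of vectors indexed by $\Omega$ we use the scalar product $\langle u,u'\rangle_p=\sum_sp_s\langle u^s,u'^s\rangle$ and its norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$.

A policy $u$ assigns to scenario $s$ a sequence of decisions $u^s$ in a bounded polyhedron $U^s$, at the cost $\langle c^s,u^s\rangle$. It is implementable if $u=\Pi u$, where $\Pi$ is the orthogonal projection that replaces each decision by its conditional expectation. By [2, Thm. 1], the nested coherent risk of an implementable policy equals

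$$\rho(u)=\max_{\delta\in\mathscr D}\sum_sp_s\delta^s\langle c^s,u^s\rangle,$$

where $\mathscr D$ is a convex compact set of probability densities. We use this formula to define $\rho$ for all policies.

Assume that a feasible implementable policy exists, and let $\rho^*$ be the minimal risk. By [2, Thm. 2],

$$\rho^*=\max_{\delta\in\mathscr D,\ \Pi\lambda=0}\ \sum_sp_s\Psi^s(\delta^s,\lambda^s),\qquad 
\Psi^s(\delta^s,\lambda^s)=\min_{u^s\in U^s}\langle\delta^sc^s+\lambda^s,u^s\rangle, \tag{1}$$

and the maximum is attained. Each $\Psi^s$ depends on only one coordinate of $\delta$.

## 3 The Partial Bundle Method

### 3.1 The Method

Problem (1) is a special case of

$$f^*=\min_{z=(x,y)\in A}f(z),\qquad f(z)=\sum_{s\in\Omega}p_sf_s(x_s,y_s), \tag{2}$$

with blocks $z_s=(x_s,y_s)\in\mathbb R^n\times\mathbb R^{m_s}$, where $n\ge1$ and $m_s\ge0$. We assume that the functions $f_s$ are finite and convex, and that (2) has a solution. As in [2], the set $A$ is closed, convex, and *$x$-bounded*: $x$ is bounded on every subset of $A$ on which $y$ is bounded.

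A *cut* of block $s$ is a subgradient linearization of $f_s$. As in [15], each block has its own collection of cuts. Fix $r>0$, $\gamma\in(0,1)$ and $z^1\in A$, and perform the following steps for $k=1,2,\dots$

**Step 1.** For every $s$, add a cut $\ell^k_s$ that is exact at $z^k_s$. If a stored cut is already exact there, it may serve as $\ell_s^k$.

**Step 2.** If $k=1$ or $f(z^k)\le(1-\gamma)f(\bar z)+\gamma F^k(z^k)$, move the center $\bar z=(\bar x,\bar y)$ to $z^k$ (*descent step*). Otherwise keep it (*null step*).

**Step 3.** Let $F^{k+1}_s$ be the maximum of the stored cuts of block $s$, and $F^{k+1}=\sum_sp_sF_s^{k+1}$. Take any solution $z^{k+1}$ of the master problem

$$\eta_{k+1}=\min_{z\in A}\Phi_{k+1}(z),\qquad \Phi_{k+1}(z)=F^{k+1}(z)+\tfrac r2\|y-\bar y\|^2,$$

and put $\Delta_{k+1}=f(\bar z)-\eta_{k+1}$.

**Step 4.** If Step 2 was a descent step, any cuts with zero Lagrange multipliers in this master problem may be deleted.

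For one block these are the iterations of [2, App. A]. Our estimates use positive numbers $H,M,D$ for which, after rescaling the variables $x_s$, the run satisfies the following conditions:

- **(B1)** $|x^k_s|\le1$ for all $s$ and $k$.
- **(B2)** The slopes of any two cuts of one block differ by at most $H$ in the $x$-part, and by at most $M$ in the $y$-part.
- **(B3)** For each center there is a solution $(x^*,y^*)$ of (2) with $\|\bar y-y^*\|\le D$.

Such numbers always exist, as we verify after Lemma 1. We put

$$B=H+M^2/r .$$

The letter $C$ denotes positive constants that depend only on $n$ and $\gamma$.

### 3.2 Master Problem

A *phase* consists of the indices of the master problems solved between two consecutive descent steps. Within a phase the center is fixed and $\eta_j$ is nondecreasing, because Step 4 does not change the optimal value of the master problem. If $j$ and $j+1$ belong to a phase and $j$ is not its first index, then $F_s^{j+1}=\max(F_s^j,\ell_s^j)$.

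**Lemma 1** *For each master problem $i$ there are convex combinations $\bar\ell_s$ of the cuts defining $F^i_s$ such that*

$$\sum_sp_s\bar\ell_s(z_s)+\tfrac r2\|y-\bar y\|^2\ge\eta_i+\tfrac r2\|y-y^i\|^2,\quad z\in A, \tag{3}$$

$$\sum_sp_s(f_s-\bar\ell_s)(\bar z_s)+\tfrac r2\|y^i-\bar y\|^2\le\Delta_i. \tag{4}$$

*If $j\ge i$ is in the same phase, and $i$ is not its first index, then $F_s^j\ge\bar\ell_s$ and*

$$\sum_sp_s(F^j_s-\bar\ell_s)(z^j_s)+\tfrac r2\|y^j-y^i\|^2\le\eta_j-\eta_i. \tag{5}$$

*At every null step $j$,*

$$f(z^j)-F^j(z^j)>(1-\gamma)\Delta_j,\qquad \Delta_j\le CB. \tag{6}$$

*Proof* By the optimality conditions, $z^i$ remains optimal when each $F^i_s$ is replaced by a suitable convex combination $\bar\ell_s$ of its active cuts. Expanding the quadratic term at $y^i$ gives (3). Substituting $z=\bar z$ and $z=z^j$ gives (4) and (5).

The first inequality in (6) follows from the failure of the descent test, since $f(\bar z)-F^j(z^j)\ge\Delta_j$. It is enough to prove the second for the first index $j$ of a phase. Each $F^j_s$ then contains a cut that is exact at $\bar z_s$. At that point this cut is not smaller than $\ell^j_s$. Hence (B1), (B2) and (4) yield

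$$(1-\gamma)\Delta_j<2H+M\|y^j-\bar y\|\le2H+M\sqrt{2\Delta_j/r},$$

and so $\Delta_j\le CB$. □

We can now justify (B1)–(B3); inequalities (3) and (4) did not use them. At a descent step from $\bar z$ to $z^i$, inequality (3) at an optimal point and the descent test give, as in [2],

$$\|y^i-y^*\|^2\le\|\bar y-y^*\|^2+\frac{2(1-\gamma)}{\gamma r}\big(f(\bar z)-f(z^i)\big).$$

The last terms have a finite sum, so the centers are bounded. The set $A$ has no nonzero recession direction $(x,0)$, so $x$ grows at most linearly with $y$ on $A$. Consequently, the master problems are solvable. The first master problem of each phase contains cuts exact at the center, and their slopes are uniformly bounded. Thus the numbers $\Delta_j$ are bounded. By (4) the trial points are bounded, and so are the slopes of all cuts.

## 4 Rate of Convergence

Define

$$\Lambda(h)=\begin{cases}\log(2+H/h),&n=1,\\ (1+H/h)^{(n-1)/2},&n\ge2.\end{cases}$$

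We first sort pairs of points and slopes into a small number of classes.

**Lemma 2** *For each $h>0$, the set $\{(x,g)\in\mathbb R^n\times\mathbb R^n:|x|\le1,\ |g|\le H\}$ can be partitioned into at most $C\Lambda(h)$ classes such that any two elements $(x,g)$, $(x',g')$ of one class satisfy*

$$\langle g',x-x'\rangle\ge\alpha\langle g,x-x'\rangle-h\quad\text{for some }\alpha\in[1/4,3]. \tag{7}$$

*Proof* The pairs with $|g|\le h/4$ form one class, for which $\alpha=1$ works. Sort the others by the number $L\in\{H,H/2,H/4,\dots\}$ with $L/2<|g|\le L$, and put

$$\nu=g/|g|,\qquad q=x+2\nu,\qquad e=q/|q|.$$

We have $1\le|q|\le3$. The angle between $q$ and $\nu$ is at most $\pi/6$, so $\langle\nu,e\rangle\ge\sqrt3/2$. Partition the unit sphere into at most $C(L/h)^{(n-1)/2}$ parts of diameter at most $\varrho=\min\{1/3,\sqrt{h/(14L)}\}$. A class is determined by $L$ and by the part containing $e$. Summation over $L>h/4$ gives the stated number of classes.

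Take two elements of a class, and let $\chi=\langle\nu',e\rangle/\langle\nu,e\rangle$ and $t=|\nu-\nu'|$. Then $1/2\le\chi\le3/2$. The vector $\nu'-\chi\nu$ is orthogonal to $e$, and its length is at most $t+|1-\chi|\le3t$. Since

$$x-x'=(|q|-|q'|)e+|q'|(e-e')-2(\nu-\nu'),$$

we obtain

$$\langle\nu'-\chi\nu,x-x'\rangle\ge-9t\varrho+(1+\chi)t^2\ge-14\varrho^2 .$$

Multiplying by $|g'|\le L$ gives (7) with $\alpha=\chi|g'|/|g|$. □

Put $\omega=(1-\gamma)/2$ and $\sigma=\omega/96$. A *segment of level* $\vartheta>0$ is a run of consecutive null steps of one phase, not including the first index of the phase, such that $\Delta_i=\vartheta$ at its first index $i$, and $\eta_j-\eta_i\le\sigma\vartheta$ throughout. By (6), $\vartheta\le CB$, and in the segment

$$f(z^j)-F^j(z^j)\ge\omega\vartheta. \tag{8}$$

Given $\tau>0$, we divide a segment into *$\tau$-epochs*. A new epoch starts whenever $\eta_j$ exceeds its value at the start of the current epoch by more than $\tau$. There are at most $1+\sigma\vartheta/\tau$ epochs.

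**Lemma 3** *A segment of level $\vartheta$ has at most $C(B/\vartheta)\Lambda(\vartheta)$ steps.*

*Proof* It suffices to consider a finite segment, with $J$ steps. Take the functions $\bar\ell_s$ of Lemma 1 at its first index, and define

$$\psi^j_s=\ell^j_s-\bar\ell_s,\qquad v^j_s=(f_s-\bar\ell_s)(z^j_s),\qquad a^j_s=(F^j_s-\bar\ell_s)(z^j_s),\qquad \bar v_s=(f_s-\bar\ell_s)(\bar z_s).$$

The last three quantities are nonnegative. By (8), (5) and (4),

$$\sum_sp_sv_s^j\ge\omega\vartheta,\qquad\sum_sp_sa_s^j\le\sigma\vartheta,\qquad\sum_sp_s\bar v_s\le\vartheta. \tag{9}$$

*One class.* Fix a block and omit its index. Let $g^j$ be the $x$-slope of $\psi^j$. By (B2), $|g^j|\le H$, and the $y$-slope has length at most $M$. Classify the indices $j$ by applying Lemma 2 to $(x^j,g^j)$ with $h=\sigma\vartheta$. There are $\Gamma\le C\Lambda(\vartheta)$ classes.

Let $j<k$ be in one class, and put $b=M|y^j-y^k|$. The cut $\ell^j$ belongs to the model $F^k$, so $\psi^j(z^k)\le a^k$. The cut $\ell^k$ is a minorant of the block function, so $\psi^k(z^j)\le v^j$. As $\psi^j(z^j)=v^j$ and $\psi^k(z^k)=v^k$, these inequalities imply

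$$\langle g^j,x^j-x^k\rangle\ge v^j-a^k-b,\qquad v^k\le v^j+b-\langle g^k,x^j-x^k\rangle .$$

Together with (7), they give

$$v^k\le\tfrac34v^j+3a^k+4M|y^j-y^k|+\sigma\vartheta. \tag{10}$$

Let $j_1<j_2<\dots$ be the indices of the class, and write $y^{j_0}=\bar y$. From $\psi^{j_1}(\bar z)\le\bar v$ we get $v^{j_1}\le\bar v+2H+M|y^{j_1}-\bar y|$. Adding to this the inequalities (10) for consecutive members of the class, we obtain

$$\tfrac14\sum_lv^{j_l}\le\bar v+2H+\sum_l\big(3a^{j_l}+\sigma\vartheta+4M|y^{j_l}-y^{j_{l-1}}|\big). \tag{11}$$

*The movement of $y$.* The subsequence in (11) depends on the block, so (5) cannot be applied to it directly. We compare all subsequences with one common path. Let $\tau=r\sigma^2\vartheta^2/(2M^2)$. Denote by $i_1<\dots<i_E$ the first indices of the $\tau$-epochs, and by $i(j)$ the first index of the epoch containing $j$. Then $E\le1+2M^2/(r\sigma\vartheta)$. With $y^{i_0}=\bar y$, put

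$$P_s=\sum_{l=1}^E|y_s^{i_l}-y_s^{i_{l-1}}|.$$

By (4) and (5), $\sum_l\|y^{i_l}-y^{i_{l-1}}\|^2\le4\vartheta/r$ and $\|y^j-y^{i(j)}\|^2\le2\tau/r$. The Cauchy–Schwarz inequality gives

$$M\sum_sp_sP_s\le2M\sqrt{E\vartheta/r}\le CB,\qquad M\sum_sp_s|y^j_s-y_s^{i(j)}|\le\sigma\vartheta. \tag{12}$$

For every class of block $s$, the triangle inequality yields

$$\sum_l|y_s^{j_l}-y_s^{j_{l-1}}|\le P_s+2\sum_l|y_s^{j_l}-y_s^{i(j_l)}|.$$

*Summation.* Substitute this estimate into (11) and add over the classes:

$$\tfrac14\sum_jv_s^j\le\Gamma(\bar v_s+2H+4MP_s)+\sum_j\big(3a_s^j+\sigma\vartheta+8M|y_s^j-y_s^{i(j)}|\big).$$

Averaging over $s$ and using (9) and (12), we get

$$\tfrac14\omega\vartheta J\le C\Gamma B+12\sigma\vartheta J.$$

Since $12\sigma=\omega/8$, the lemma follows. □

We can now prove the main result. For $\varepsilon>0$ define

$$\kappa=1+rD^2/\varepsilon,\qquad\theta=\varepsilon/(2\kappa),\qquad G_1=f(z^1)-f^*,$$

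and let $K(\varepsilon)$ be the first index $j$ with $\Delta_j\le\theta$.

**Theorem 1** *Consider any run of the partial bundle method for problem (2), with the bounds* (B1)–(B3). *The center of master problem $K(\varepsilon)$ satisfies $f(\bar z)-f^*\le\varepsilon$, and*

$$K(\varepsilon)\le C\Big[\log\Big(2+\frac{G_1}\varepsilon\Big)+\kappa+\frac{\kappa^2}{\varepsilon}\Big(H+\frac{M^2}r\Big)\Lambda(\theta)\Big], \tag{13}$$

*where $C$ depends only on $n$ and $\gamma$. In particular, for fixed $r,H,M,D,G_1$, we have $K(\varepsilon)=O(\varepsilon^{-3}\log(1/\varepsilon))$ if $n=1$, and $K(\varepsilon)=O(\varepsilon^{-(n+2)})$ if $n\ge2$.*

*Proof* Consider a phase with the gap $G=f(\bar z)-f^*$. Evaluate the master objective at $\bar z+t(z^*-\bar z)$, where $z^*$ is given by (B3) and $t=G/(G+rD^2)$. As $F^j\le f$, throughout the phase

$$\Delta_j\ge tG-\tfrac r2t^2D^2\ge\frac{G^2}{2(G+rD^2)}. \tag{14}$$

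The right-hand side increases with $G$ and equals $\theta$ at $G=\varepsilon$. Thus $\Delta_j\le\theta$ implies $G\le\varepsilon$.

We count the indices before $K(\varepsilon)$. For $i\ge0$ put

$$\kappa_i=1+\frac{rD^2}{2^i\varepsilon}\le\kappa,\qquad\theta_i=\frac{2^i\varepsilon}{2\kappa_i}\ge2^i\theta.$$

In a phase with $2^i\varepsilon<G\le2^{i+1}\varepsilon$, we have $\Delta_j\ge\theta_i$ by (14). A descent step decreases $f(\bar z)$ by at least $\gamma\Delta_j$. Hence there are at most $1+2\kappa_i/\gamma$ such phases. Before $K(\varepsilon)$, the phases with $G\le\varepsilon$ obey the same estimates with $i=0$.

In each of these phases, set aside the first index and the descent step, and cut the remaining steps successively into maximal segments. Their levels are at least $\theta_i$, and each level is at most $1-\sigma$ times the preceding one. By Lemma 3 and the monotonicity of $\Lambda$, the phase contributes at most $2+C(B/\theta_i)\Lambda(\theta)$ indices. Therefore

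$$K(\varepsilon)\le C\sum_i\kappa_i\Big(1+2^{-i}\frac B\theta\Lambda(\theta)\Big),$$

where $0\le i\le\log_2(2+G_1/\varepsilon)$. Summing the geometric series gives (13). □

## 5 Scenario Decomposition

We apply the method to (1), with $f_s=-\Psi^s$, $y_s=\lambda^s$ and $x_s=\delta^s/\delta_{\max}$, where $\delta_{\max}$ is the largest coordinate of an element of $\mathscr D$. This is the decomposition method of [2, Sec. 7] with a constant coefficient $r$. Each iteration solves every scenario subproblem once.

The cuts have the form $-\langle\delta^sc^s+\lambda^s,u^s\rangle$ with $u^s\in U^s$. Hence (B1) and (B2) hold with $n=1$ and any positive numbers

$$M\ge\max_s\operatorname{diam}U^s,\qquad H\ge\delta_{\max}\max_s\max_{u,u'\in U^s}\langle c^s,u-u'\rangle .$$

Theorem 1 applies for every $r>0$. For the best order in $\varepsilon$ we need the bound $D$ in advance, as in [3].

**Theorem 2** *Suppose that $r=\varepsilon/D^2$ and that every center $\bar\lambda$ is within distance $D$ of an optimal multiplier of (1). Then*

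$$K(\varepsilon)\le C\Big[\log\Big(2+\frac{G_1}\varepsilon\Big)+\Big(\frac H\varepsilon+\frac{M^2D^2}{\varepsilon^2}\Big)\log\Big(2+\frac H\varepsilon\Big)\Big],$$

*where $C$ depends only on $\gamma$. At that iteration the dual value of the center is at least $\rho^*-\varepsilon$. The master problem also provides convex combinations $\hat u^s\in U^s$ of the scenario solutions with*

$$\|\hat u-\Pi\hat u\|\le\frac{3\varepsilon}D,\qquad\rho(\hat u)\le\rho^*+\Big(\frac14+\frac{3\|\bar\lambda\|}D\Big)\varepsilon .$$

*Proof* Here $\kappa=2$ and $\theta=\varepsilon/4$, so the first two assertions follow from Theorem 1.

At the index $K(\varepsilon)$, Lemma 1 gives $\bar\ell_s=-\langle\delta^sc^s+\lambda^s,\hat u^s\rangle$, and $-\eta_{K(\varepsilon)}\le\rho^*+\varepsilon/4$. Let $e=\hat u-\Pi\hat u$. Substitute into (3) the multiplier $\lambda=\bar\lambda+e/r$ and a density attaining $\rho(\hat u)$. We obtain

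$$\rho(\hat u)+\langle\bar\lambda,e\rangle_p+\frac{\|e\|^2}{2r}\le\rho^*+\frac\varepsilon4. \tag{15}$$

For an optimal multiplier $\lambda^*$, formula (1) gives $\rho^*\le\rho(\hat u)+\langle\lambda^*,e\rangle_p$. Choosing $\lambda^*$ within distance $D$ of $\bar\lambda$, we get $\|e\|^2/(2r)\le\varepsilon/4+D\|e\|$. Thus

$$\|e\|\le2rD+\sqrt{r\varepsilon/2}\le3\varepsilon/D,$$

and (15) yields the bound on $\rho(\hat u)$. □

The policy $\hat u$ satisfies the scenario constraints exactly and the nonanticipativity constraints approximately. The number $H$, which measures the unregularized part of the problem, enters the term of order $\varepsilon^{-2}$ only through a logarithm. For the mean–semideviation measures used in [2], the one-step densities are at most $2$. With $T$ stages we then have $\delta_{\max}\le2^{T-1}$, however many branches the tree has.

## 6 Lower Bounds

The examples below are instances of the general problem (2), and their size grows as $\varepsilon$ decreases.

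**Theorem 3** *Fix $n\ge1$ and $\gamma$. There are constants $c,D>0$ with the following property. For all sufficiently small $\varepsilon$ and all $r\in[36\varepsilon,1]$, there exist a problem (2) with $G_1\le1$ and a run satisfying* (B1)–(B3) *with $H=M=2$, in which no cut is deleted and at least*

$$c\,\frac r{\varepsilon^3}\Big(\frac r{\varepsilon^2}\Big)^{(n-1)/2} \tag{16}$$

*initial trial points satisfy $f(z^k)-f^*>\varepsilon$. One can require either that* (i) *there is one block, or that* (ii) *the master problems generating these points have unique solutions.*

*Proof* (i) Let $\beta=(1-\gamma)/\gamma$ and

$$Q=\Big\lfloor\frac1{64\beta\varepsilon^2}\Big\rfloor,\quad L=\Big\lfloor\frac r{18\varepsilon}\Big\rfloor,\quad m=LQ+1,\quad\vartheta=\frac1{rQ},\quad a=\sqrt{\frac{1+1/m}{\beta Q}}.$$

For small $\varepsilon$ we have $8\varepsilon\le a\le9\varepsilon$, $\vartheta\le1/2$ and $La/r\le1/2$. Define

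$$g(x,y)=-ay_0+\max\{y_1,\dots,y_m,-\vartheta\}+(|x|-1)_+,\qquad A=\{|x|\le1,\ y_0\le1\}.$$

The optimal value is $-a-\vartheta$. We use *flat* cuts $-ay_0+y_i$ and *steep* cuts $-ay_0+y_i+\langle\nu,x\rangle-1$, where $|\nu|=1$. On $A$, a steep cut is dominated by the flat cut with the same index $i$.

Let $0\le l<L$ and $lQ<k\le(l+1)Q$. We say that the method is in state $(l,k)$ if two conditions hold:

- The center has $\bar y_0=la/r$, $\bar y_i=-\vartheta$ for $1\le i\le lQ$, and all other coordinates zero.
- The model consists of the flat cuts $1,\dots,k$ and of steep cuts dominated by them.

Starting at the origin with the flat cut $1$ gives state $(0,1)$.

In state $(l,k)$ put $h=(l+1)/(rk)\ge\vartheta$. The master problem is solved by any $x$ in the unit ball together with

$$y_0=(l+1)a/r,\qquad y_1=\dots=y_k=-h,\qquad y_{k+1}=\dots=y_m=0. \tag{17}$$

Indeed, the numbers $r(\bar y_i+h)$, $1\le i\le k$, are nonnegative and add up to one, and they serve as multipliers of the flat cuts.

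At (17) the actual decrease is $a^2/r$ and the predicted decrease is $a^2/r+h$. The descent test therefore reads

$$h\le\beta a^2/r=\vartheta+\vartheta/m. \tag{18}$$

If $k=(l+1)Q$, then $h=\vartheta$ and the test is passed. Otherwise $h-\vartheta\ge\vartheta/k>\vartheta/m$, and it fails.

Choose $P\ge C^{-1}\vartheta^{-(n-1)/2}$ unit vectors $\nu_1,\dots,\nu_P$ with $\langle\nu_i,\nu_j\rangle\le1-2\vartheta$ for $i\ne j$. Suppose that $l\ge1$ and $k<(l+1)Q$, so that $h\le2\vartheta$. We let the method visit $x=\nu_1,\dots,\nu_P$, with $y$ given by (17). At $\nu_j$ it receives the steep cut with index $k+1$ and vector $\nu_j$, which is exact there. At the later points $\nu_i$, and at $x=0$, this cut is at most $-ay_0-2\vartheta\le-ay_0-h$. These points thus remain solutions of the master problem, and we obtain $P$ null steps.

In every state, the method finally visits $x=0$ and receives the flat cut $k+1$. It passes to state $(l,k+1)$ if $k<(l+1)Q$. Otherwise it makes a descent step and passes to state $(l+1,k+1)$. The construction ends after $L$ phases.

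There are at least $(L-1)(Q-1)P$ steps, which gives (16). All visited points have $y_0\le1/2$, so their gaps exceed $a/2\ge4\varepsilon$. Conditions (B1) and (B2) are immediate, and $G_1=a+\vartheta\le1$. The squared distance of each $\bar y$ to $(1,-\vartheta,\dots,-\vartheta)$ is at most $1+m\vartheta^2\le1+C\varepsilon/r\le C$. By the estimate following Lemma 1, any continuation of the run increases this squared distance by at most $2\beta G_1/r\le C$. This proves (B3).

(ii) Let $\xi_1=0,\xi_2,\dots,\xi_J$ be the $x$-parts of the points constructed above. Give the block $g$ the weight $1/2$, and add $J$ blocks with weights $1/(2J)$ and no regularized variables. Block $j$ uses one coordinate $t_j$ of $\mathbb R^n$, the others being fixed at zero. Its function is

$$Jb\max\Big\{\frac{j}{J+1}\,t_j,\ t_j\Big\},\qquad b=\min\{\vartheta/m,\ 1/J\}.$$

The feasible set is given by

$$t\ge0,\qquad\sum_jt_j=1,\qquad x=\sum_jt_j\xi_j,\qquad y_0\le1.$$

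On this set the objective equals $(g+b)/2$. We start at the first vertex of the simplex, with $y=0$. Whenever $t_j=0$, we select the smaller slope in block $j$.

Suppose that the vertices $1,\dots,k-1$ have been visited. Twice the model of the added blocks is then

$$b\sum_{j<k}t_j+b\sum_{j\ge k}\frac j{J+1}\,t_j .$$

Its only minimizer on the simplex is vertex $k$. There $x=\xi_k$, which is also optimal for the part of the master problem belonging to $g$. By strong convexity in $y$, the master solution is unique, and it reproduces the point of part (i).

The added blocks increase the left-hand side of (18) by a number in $[0,b]$, which changes no outcome of the test. By induction, the whole construction is reproduced, with the gaps halved. The bounds (B1)–(B3) remain valid, because $Jb\le1$. □

For $n\ge2$ and $36\varepsilon\le r\le1$, the bounds (13) and (16) have the same order. It is $\varepsilon^{-(n+2)}$ for fixed $r$, and $\varepsilon^{-(n+3)/2}$ for $r=36\varepsilon$. For $n=1$ they differ by one logarithm.

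## A One Block with Ordered Master Solutions

### A.1 The Selection Rule

In this appendix there is one block, as in [2, Thm. 3], and the dimension of $y$ is arbitrary. We show that for $n\ge2$ the two requirements of Theorem 3 cannot be imposed together.

We call a run *ordered* if for each phase there is a convex function $\varphi$ such that every $z^j$ of the phase is the only minimizer of $\varphi$ on the solution set of its master problem. If the master solutions are unique, we can take $\varphi=0$. The choice $\varphi(z)=|x-\bar x|^2$ is always available, because the $y$-part of a master solution is unique.

Write $\hat\ell^k(z)=\ell^k(z)+\frac r2\|y-\bar y\|^2$.

**Lemma 4** *Let $i<t$ belong to a segment of an ordered run. There is a probability vector $\mu$ on $\{i,\dots,t-1\}$ such that $\sum_k\mu_k\hat\ell^k(z^j)\ge\eta_t$ for all $i\le j\le t$.*

*Proof* Suppose not. By the minimax theorem, some probability vector $\alpha$ on $\{i,\dots,t\}$ satisfies $\sum_j\alpha_j\hat\ell^k(z^j)<\eta_t$ for all $i\le k<t$. These inequalities then hold on a nonempty relatively open set of strictly positive probability vectors.

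For such an $\alpha$ let $z=\sum_j\alpha_jz^j$. Convexity gives

$$\hat\ell^k(z)<\eta_t\quad(i\le k<t),\qquad\Phi_i(z)\le\sum_j\alpha_j\eta_j\le\eta_t .$$

But $\Phi_t=\max(\Phi_i,\hat\ell^i,\dots,\hat\ell^{t-1})\ge\eta_t$ on $A$. Hence $z$ solves master problem $t$, and $\eta_i=\dots=\eta_t$. It follows that $z^t$ solves each of the master problems $i,\dots,t$, so $\varphi(z^j)\le\varphi(z^t)$ for these indices. Then $\varphi(z)\le\varphi(z^t)$, which forces $z=z^t$.

This holds for a relatively open set of vectors $\alpha$, and thus $z^i=z^t$. On the other hand, (8) gives $\Phi_t(z^i)\ge\eta_i+\omega\vartheta>\eta_t$, a contradiction. □

### A.2 Convergence

Within an epoch $y$ hardly moves, and the cuts behave approximately as affine functions of $x$. The next lemma bounds the length of such a sequence and allows for the approximation error.

**Lemma 5** *Let $d=n+1$, $R\ge16$ and $0<\zeta\le\zeta_0=(4d(d+1)^2)^{-2}$. Let $b_k,q_k\in\mathbb R^d$, $1\le k\le J$, satisfy $|b_k|\le1$ and $|q_k|\le R$. Suppose that the numbers $w_{kj}=\langle b_k,q_j\rangle$ have the following properties:*

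(a) *$w_{kk}\ge1-\zeta$ and $w_{kj}\le2$ for all $k,j$, and $w_{kj}\le\zeta$ for $k<j$;*

(b) *for all $1\le i<t\le J$ there is a probability vector $\mu$ on $\{i,\dots,t-1\}$ with $\sum_k\mu_kw_{kj}\ge-\zeta$ for $i\le j\le t$.*

*Then $J\le(C\log R)^{C(1+\log R/\log(1/\zeta))}$.*

*Proof* For a set $I$ of indices and $0<\varrho\le1$, let $V_\varrho(I)$ be the largest absolute determinant of $d$ vectors chosen among $q_j$, $j\in I$, and the coordinate vectors multiplied by $\varrho$. Then $\varrho^d\le V_\varrho(I)\le R^d$. If $I\subset I'$ and $k\in I'$, Cramer's rule shows that the coordinates of $q_k$ in a maximizing basis for $I$ are at most $V_\varrho(I')/V_\varrho(I)$ in absolute value.

Put $c=2d+2$. For $0\le i<k$ write $i\to k$ if $|w_{kj}|\le c$ for all $j\in(i,k]$. We show that each index has few successors, and that each index smaller than $J$ is reached from $0$ by a short chain of arrows.

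*Successors.* Group the successors $k$ of $i$ by the integer part of $\log_2V_1((i,k])$. There are at most $1+d\log_2R$ groups. In one group, take a maximizing basis for its smallest member. For every $k$ in the group, the coordinates of $q_k$ in this basis lie in $[-2,2]$. The scalar products of $b_k$ with the basis vectors are at most $c$ in absolute value.

If $k<k'$ are in the group, then $\langle b_k,q_k-q_{k'}\rangle\ge1/2$ by (a). Hence $q_k$ and $q_{k'}$ differ by at least $1/(2cd)$ in some coordinate. A group thus has at most $(8cd+1)^d$ members, and $i$ has at most $C\log R$ successors.

*Chains.* Fix $t\le J$. We build a chain from $0$ to $t-1$ in rounds. Suppose that it currently ends at $i<t-1$. Apply (b) to $i+1$ and $t$. By Carathéodory's theorem we may assume that $\mu$ has at most $d+1$ positive weights.

In this round, we repeatedly append the index of largest weight among those beyond the current end of the chain. We stop when no such index has weight at least $\zeta$. Between one and $d+1$ indices are appended.

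Suppose that $k$ is appended after $i'$, and let $j\in(i',t]$. In the sum in (b), the indices up to $i'$ contribute at most $\zeta$. The remaining indices other than $k$ contribute at most $2d\mu_k$. Therefore

$$\mu_kw_{kj}\ge-2\zeta-2d\mu_k\ge-c\mu_k,$$

which proves $i'\to k$.

Let $k$ be the first and $i''$ the last index appended in the round. Then $\mu_k\ge1/(d+1)$, and all weights beyond $i''$ are smaller than $\zeta$. For $j\in(i'',t]$ the same sum gives $\mu_kw_{kj}\ge-2\zeta-2d\zeta$. Together with (a), this yields $|w_{kj}|\le2(d+1)^2\zeta$.

The last bound holds for the scalar product of $b_k$ with every vector of a maximizing basis for $V_\zeta((i'',t])$. Since $w_{kk}\ge1/2$, some coordinate of $q_k$ in that basis has absolute value at least $1/(4d(d+1)^2\zeta)\ge\zeta^{-1/2}$. Consequently,

$$V_\zeta((i'',t])\le\zeta^{1/2}\,V_\zeta((i,t]).$$

There are thus at most $2d(1+\log R/\log(1/\zeta))$ rounds. Counting the chains of the resulting length proves the lemma. □

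**Theorem 4** *Suppose that problem (2) has one block and that the run is ordered. Then the estimate (13) holds with $\Lambda(\theta)$ replaced by*

$$\exp\Big(C\sqrt{\log R\,\log\log R}\Big),\qquad R=16+B/\theta .$$

*In particular, for fixed $n,\gamma,H,M,D,G_1$, we have $K(\varepsilon)\le\varepsilon^{-3-o(1)}$ if $r$ is fixed, and $K(\varepsilon)\le\varepsilon^{-2-o(1)}$ if $r=\varepsilon/D^2$, uniformly in the dimension of $y$.*

*Proof* Consider a segment of level $\vartheta$, a number $0<\zeta\le\zeta_0$, and

$$\tau=\min\Big\{\frac{\zeta\omega\vartheta}2,\ \frac{r\zeta^2\omega^2\vartheta^2}{8M^2}\Big\}.$$

Since $\vartheta\le CB$, the segment has at most $CB/(\vartheta\zeta^2)$ epochs. Take one of them, with the first index $i_0$, and let $\bar\ell$ be given by Lemma 1 at $i_0$. Put

$$\psi^k=\ell^k-\bar\ell,\qquad v^j=\psi^j(z^j)\ge\omega\vartheta,\qquad\pi_j=\bar\ell(z^j)+\tfrac r2\|y^j-\bar y\|^2\in[\eta_{i_0},\eta_j].$$

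For indices in the epoch we have $\psi^k(z^j)=\hat\ell^k(z^j)-\pi_j\le v^j$. If $k<j$, then $\psi^k(z^j)\le\eta_j-\pi_j\le\tau$. The weights of Lemma 4 satisfy $\sum_k\mu_k\psi^k(z^j)\ge\eta_t-\pi_j\ge0$.

By (5), replacing $y^j$ with $y^{i_0}$ changes $\psi^k(z^j)$ by at most $M\sqrt{2\tau/r}\le\zeta\omega\vartheta/2$. Hence the numbers

$$w_{kj}=\psi^k(x^j,y^{i_0})/v^j$$

have properties (a) and (b) of Lemma 5.

By (4), (B1) and (B2), $v^k\le\vartheta+2H+M\sqrt{2\vartheta/r}\le CB$. The coefficient vector of the affine function $\psi^k(\cdot,y^{i_0})$ therefore has length at most $S=CB$. Let $b_k$ be this vector divided by $S$, and let $q_j=S(x^j,1)/v^j$. Lemma 5 then applies with the radius $R'=C(16+B/\vartheta)$.

Choose $\zeta=\min\{\zeta_0,\exp(-\sqrt{\log R'\log\log R'})\}$. Multiplying the number of epochs by the bound on their length, we find that the segment has at most

$$C\,\frac B\vartheta\,\exp\Big(C\sqrt{\log R'\,\log\log R'}\Big)$$

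steps. The exponential factor is nonincreasing in $\vartheta$. This estimate can thus replace Lemma 3 in the proof of Theorem 1, and the assertion follows. □
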